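\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\Rin}{\mathcal{R}_{\mathrm{init}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\kl}{\operatorname{kl}}

\begin{document}

\title{The Minimax Regret of Synchronization\\ in Distributed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $J$ anonymous players who share $K$ Bernoulli arms, cannot sense collisions, and must acquire distinct identifiers. For two players who know the best mean, Zhang, Miyamoto, Combes and Yang bounded the regret of this \emph{synchronization phase} by $8(1+\varepsilon)K\log T$ as the horizon $T$ grows. We prove that the minimax regret in their model has order $K\sqrt{\log T}$. If the phase may end at a data-dependent time, common to all players, the minimax regret has order $K+\sqrt{K\log T}$, and it is attained with \emph{no prior knowledge} of the means. Both results hold for any fixed number of players $2\le J<K$. On a fixed instance with a positive gap, regret $O(\log\log T)$ is achievable.
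\end{abstract}

\begin{IEEEkeywords}
Multi-player bandits, symmetry breaking, feedback, minimax regret
\end{IEEEkeywords}

\section{Introduction}

In a multi-player bandit, $J$ players choose among $K$ arms with unknown means $\mu=(\mu_1,\dots,\mu_K)\in[0,1]^K$ for $T$ rounds; see~\cite{survey} for a survey. When the joint choice is $x\in[K]^J$, player $j$ sees only a Bernoulli reward of mean $\mu_{x_j}C_j(x)$. Here $C_j(x)$ is $1$ if no other player chose $x_j$, and $0$ otherwise. With the means sorted as $\mu_{(1)}\ge\dots\ge\mu_{(K)}$, the regret of one round is
\[
D(x):=V-\sum_{j=1}^J\mu_{x_j}C_j(x),\qquad V:=\sum_{j=1}^J\mu_{(j)}.
\]

Many algorithms for this problem begin by giving the players distinct identifiers. The usual tool is Musical Chairs~\cite{mc}, whose versions without collision sensing need a lower bound on some of the means~\cite{lm,sic,ecsic}. Huang, Combes and Trinh~\cite{hct} removed this need with a phase of random length, which all players leave together with high probability. For two players it costs $O(K^2\log T)$.

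Zhang, Miyamoto, Combes and Yang~\cite{zmcy} studied the regret $\Rin$ of this phase as a problem of its own. For $J=2$, using random codes and a universal decoder, they obtained~\cite[Thm.~5, Cor.~6]{zmcy}
\begin{equation}\label{eq:old}
\lim_{T\to\infty}\Rin(\mu,T)/\log T\le 8(1+\varepsilon)K.
\end{equation}
Their players know either $\mu_{(1)}$ or the error exponent
\[
E^{\mathrm{CP}}(\mu):=-\log\Big(1-\frac1{2K}\sum_{k}\big(1-\sqrt{1-\mu_k}\big)\Big).
\]
The conference version claimed a matching lower bound for schemes that know the empirical distribution of $\mu$. The authors have withdrawn it, noting that better algorithms exist for the instances used in its proof. Zhang, Combes and Yang~\cite{zcy} study error exponents of symmetry breaking more generally; used for initialization, these exponents control the coefficient of $\log T$. Gan~\cite{gan} obtains square-root regret without collision sensing, but for players who already have identifiers.

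We show that $\log T$ is not the right order. An error probability near $1/T$ does force the phase to last $\Omega(\log T)$ rounds, but the players need not waste those rounds. A reward proves that there was no collision, so a player can become \emph{certain} that the identifiers are distinct. This usually happens early, and the rest of the phase can be spent on good arms. What remains is the regret of a bandit problem whose horizon is of order $\log T$. Table~\ref{tab} compares the resulting bounds with earlier ones.

\begin{table}[h]
\caption{Order of the synchronization regret for $J=2$ as $T\to\infty$. The last three rows are minimax optimal for $K\ge3$.}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|}
\hline
Reference & Knowledge & Length & Regret\\ \hline\hline
\cite{sic,ecsic} & $\mu_{(K)}$ & fixed & $(K/\mu_{(K)})\log T$\\ \hline
\cite{hct} & none & variable & $K^2\log T$\\ \hline
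\cite{zmcy} & $\mu_{(1)}$ or $E^{\mathrm{CP}}(\mu)$ & fixed & $K\log T$\\ \hline\hline
Theorem~\ref{thm:fixed}(a) & $\mu_{(1)}$ & fixed & $K\sqrt{\log T}$\\ \hline
Theorem~\ref{thm:fixed}(b) & $E^{\mathrm{CP}}(\mu)$ & fixed & $\sqrt{K\log T}$\\ \hline
Theorem~\ref{thm:main} & none & variable & $\sqrt{K\log T}$\\ \hline
\end{tabular}
\end{table}

\paragraph*{Our Contributions}
1)~We give an explicit scheme that knows nothing about $\mu$ and has regret $O(K+\sqrt{K\log T})$ for all $\mu$, $K$ and $T$ (Theorem~\ref{thm:main}).
2)~In the fixed-length model of~\cite{zmcy}, under either kind of prior knowledge used there, we replace $\log T$ by $\sqrt{\log T}$ (Theorem~\ref{thm:fixed}). In particular, the limit in~\eqref{eq:old} can be made zero.
3)~We prove matching lower bounds, one of which settles the setting of the withdrawn claim (Theorem~\ref{thm:lower}).
4)~We show that the order on a fixed instance is $\log\log T$ (Theorems~\ref{thm:inst} and~\ref{thm:instlow}).
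All results allow any known number of players.

\paragraph*{Notation}
We write $[n]:=\{1,\dots,n\}$ and
\[
L:=\log T,\qquad m:=\mu_{(1)},\qquad S:=\textstyle\sum_k\mu_k,
\]
so that $0\le D\le V\le Jm$. We assume $2\le J\le K$, $T\ge3$ and $m>0$; if $m=0$ there is no regret. Logarithms are natural, $\log_+:=\max(\log,0)$, and $\kl$ is the Bernoulli relative entropy. The relation $A\lesssim B$ means $A\le CJ^cB$ for universal constants $C,c$. We often use
\begin{equation}\label{eq:dyadic}
\sum_{h\ge0}2^hx\,e^{-2^hx}\le2\qquad(x\ge0),
\end{equation}
which follows from $ye^{-y}\le2\int_{y/2}^ye^{-v}dv$.

\section{Synchronization Problem and Feedback Scheme}\label{sec:scheme}

The players know $J$, $K$ and $T$, share a clock and the numbering of the arms, and receive the same prior information on $\mu$. They run the same rule with i.i.d.\ private seeds. Given the arms played, rewards are drawn independently. Using only its seed and its own rewards, player $j$ selects arms $X_{t,j}$, stops at a time $\tau_j\le T$, and outputs $Z_j\in[J]$.

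Let $\tau:=\min_j\tau_j$. Let $F$ be the event that the $\tau_j$ are not all equal or the $Z_j$ are not all distinct. The synchronization regret is
\begin{equation}\label{eq:def}
\Rin(\mu,T):=\E\Big[\sum_{t=1}^{\tau}D(X_t)+(T-\tau)V\one_F\Big].
\end{equation}
A scheme has \emph{fixed length} if every $\tau_j$ equals a number $n$ computed from $T$ and the prior information. For such schemes and $J=2$, \eqref{eq:def} is the criterion of~\cite{zmcy}.\footnote{The reward sum in the display of~\cite[Sec.~II]{zmcy} has upper limit $T$. We read it as $n$, the length of the phase, to match the oracle term.} A variable-length scheme also pays the full penalty when the players fail to stop together.

\subsection{Three primitives}

Arms are numbered modulo $K$. The \emph{pointer} in round $t$ is the arm $p\equiv t$, and a \emph{sweep} is $K$ consecutive rounds. Time is divided into epochs $h=0,1,\dots$. In epoch $h$, a \emph{short block} consists of $r_h$ sweeps and a \emph{long block} of $N_h=2^hN_0$ rounds. We require that $K$ divides $N_0$, that the integers $r_h\ge1$ are nondecreasing, and that $Kr_h\le N_h$.

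\begin{itemize}
\item \emph{Chairs.} A player with label $z\in[J]$ plays $p+z$. An unlabeled player draws $z$ uniformly from $[J]$ in each round and plays $p+z$. If it is rewarded, it takes $z$ as its permanent label.

\item \emph{Poll} (one short block). The poller plays $p$. Every other player plays $p+1$ to consent, or $p$ to veto. The poll succeeds if the poller gets a reward. It never succeeds under a veto. If all consent, it fails with probability at most $e^{-r_hS}$.

\item \emph{Message} (two short blocks). The receiver plays $p$ and the bystanders play $p+1$. The sender plays $p$, except that to send an arm $a$ it moves to $p+1$ at the following times: in the first block, whenever $p=a$; in the second block, throughout the sweeps whose number is $a$ modulo $K$. To send nothing, it never moves. Any reward reveals $a$ to the receiver. A message is therefore never wrong, and it is lost with probability at most
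\begin{equation}\label{eq:loss}
\exp\big(-\max\{r_h\mu_a,\lfloor r_h/K\rfloor S\}\big).
\end{equation}
\end{itemize}

Chairs is Musical Chairs~\cite{mc,lm} with rotating seats, as in~\cite{joshi}. Vetoing by collision is taken from~\cite{hct}. Messages decoded from positive rewards alone also appear in~\cite{gan}. Below, one player explores while the others stay in place, an idea used in~\cite{blps,wang}.

\subsection{The scheme}

The other parameters are a threshold $\Lambda\in\{1,2,\dots,\infty\}$, a deadline $n\le T$, and a single-player bandit policy $\mathsf P$. Initially no player has a label and no player is \emph{ready}. Each epoch consists of turns $i=1,\dots,J$. In turn $i$, the player with label $i$, if there is one, is the \emph{leader}, and the others are \emph{followers}. A turn has seven steps on a fixed timetable. In Steps 2--7, a player that is not ready plays Chairs in long blocks, plays $p$ in short blocks, and takes no other part.

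\begin{enumerate}
\item \emph{Roll call.} The leader polls, and a follower consents if and only if it has a label. At its first successful roll call, the leader becomes ready for good and \emph{holds} arm $i$.

\item \emph{Report.} Each follower $j$, in order of label, sends its held arm $a_j$ to the leader. Let $H'$ be the set of arms received.

\item \emph{Explore} (one long block). The followers play their held arms, and the leader runs $\mathsf P$ afresh on $[K]\setminus H'$. The leader then picks a round of this block uniformly at random. The arm $g$ that it played in that round becomes its held arm.

\item \emph{Test} (one long block). All play their held arms. The leader is \emph{confident} if it gets at least $\Lambda$ rewards.

\item \emph{Offer.} To each follower in order, the leader sends $g$ if it is confident, and nothing otherwise. A follower that receives $g$ is \emph{alerted}.

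\item \emph{Vote.} The leader polls, and a follower consents if and only if it is alerted. If the poll succeeds, the leader \emph{commits}.

\item \emph{Swap} (one long block for each follower $j$). Follower $j$ plays $g$ if it is alerted. A committed leader plays $a_j$ if it received the report of $j$. If it did not, it plays an arm outside $H'\cup\{g\}$, which exists because then $|H'|\le J-2$. In every other case a player plays its held arm.
\end{enumerate}

At the end of the turn a committed leader stops, and so does each alerted follower that was rewarded in its own swap block. The states confident, alerted and committed last for one turn only. Any player still running at time $n$ stops then. A player's identifier is its label, or $1$ if it has none. With $\Lambda=\infty$, the scheme has fixed length $n$.

The decision to stop must reach the followers very reliably, which takes a long block. Step~7 conveys it by permuting the players among the held arms, and a permutation leaves the total reward unchanged.

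For the analysis we let all players continue the scheme forever, treating a stop as a mere declaration. This does not affect~\eqref{eq:def}. Note that a turn has at most $4J$ short blocks and exactly $J+1$ long blocks.

\section{Labels and Error Analysis}

Let $G_h$ be the event that all players are ready at the start of epoch $h$.

\begin{lemma}[Labels]\label{lem:labels}
Two players never have the same label, and no player is ready while some player is unlabeled. Some player is unlabeled at the end of epoch $h$ with probability at most $Je^{-N_hS/K}$. Moreover, $\Pb(G_h^c)\le2Je^{-r_{h-2}S}$ for $h\ge2$.
\end{lemma}

\begin{IEEEproof}
An unlabeled player has vetoed every roll call so far. While such a player exists, nobody is ready, and everybody plays Chairs in the long blocks. A reward on arm $p+z$ then shows that no other player owns or has just drawn $z$. Hence labels are distinct.

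Suppose that label $z$ is free in some round of a long block, and that $v\in[J]$ players are unlabeled. Exactly one of them draws $z$ with probability
\[
\frac vJ\Big(1-\frac1J\Big)^{v-1}\ge\frac{v(J-v+1)}{J^2}\ge\frac1J.
\]
So $z$ stays free through a sweep with probability at most $\prod_k(1-\mu_k/J)\le e^{-S/J}$. The long blocks of epoch $h$ contain at least $JN_h/K$ sweeps, and a union bound over $z$ gives the first estimate.

If all players have labels after epoch $h-2$, each roll call of epoch $h-1$ fails with probability at most $e^{-r_{h-1}S}$. Since $N_{h-2}/K$ and $r_{h-1}$ are both at least $r_{h-2}$, the second estimate follows.
\end{IEEEproof}

Given the history up to the end of Step~3, the leader's number of rewards in Step~4 is dominated by a binomial variable with parameters $(N_h,\mu_g)$. Markov's inequality gives, for every $\lambda>0$,
\begin{equation}\label{eq:conf}
\Pb(\text{confident}\mid\text{history})\,e^{-\lambda N_h\mu_g}\le(1+\lambda)^{-\Lambda}.
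\end{equation}

\begin{theorem}[Probability of a false stop]\label{thm:error}
For every $\mu$, we have $\Pb(F,\ \tau<n)\le JT\,2^{-\Lambda}$.
\end{theorem}

\begin{IEEEproof}
Fix a turn. A follower can be alerted only by a ready and confident leader. If that leader does not commit, it stays on $g$ throughout Step~7, so no alerted follower is rewarded in its own block. Thus nobody stops at the end of the turn unless the leader commits.

Suppose that the leader commits. Then all followers are alerted, so all players are ready and have distinct labels. The leader was rewarded on $g$ in Step~4, so no follower holds $g$. Each follower is therefore alone on $g$ in its swap block, and it fails to stop with conditional probability at most $e^{-N_h\mu_g}$. By~\eqref{eq:conf} with $\lambda=1$, the probability that the leader commits and some follower does not stop is at most $J2^{-\Lambda}$. At most $T$ turns end before time $n$.
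\end{IEEEproof}

\section{Universal Exploration Policy}

The leader needs a policy whose regret scales with the best mean, although that mean is unknown. We apply the MOSS index~\cite{moss} to the square roots of the empirical means, and follow the usual analysis of MOSS (see~\cite{mg}). A related bound with extra logarithmic factors is in~\cite{qjz}.

Consider one player, $N$ rounds, and $d$ Bernoulli arms with means $\theta_k$. Put $b:=\max_k\theta_k$, and let $\hat\theta_{k,s}$ be the average of the first $s$ samples of arm $k$. The \emph{index policy} plays each arm once, and from then on an arm of largest index. The index of arm $k$ after $s$ plays is
\[
\hat\theta_{k,s}^{1/2}+\beta(s),\qquad\beta(s):=\sqrt{\frac2s\log_+\frac N{ds}}.
\]

\begin{theorem}[Regret of the index policy]\label{thm:index}
The expected regret of the index policy is at most $22\sqrt{dNb}$.
\end{theorem}

\begin{IEEEproof}
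For $y<\theta_k$, Ville's inequality for the likelihood ratio gives the maximal Chernoff bound $\Pb(\exists s'\ge s:\hat\theta_{k,s'}\le y)\le e^{-s\kl(y,\theta_k)}$. The same holds for upper deviations. Relative entropy dominates squared Hellinger distance, so $\kl(y,\theta)\ge(\sqrt y-\sqrt\theta)^2$. Hence, for $x>0$ and either sign,
\begin{equation}\label{eq:sub}
\Pb\big(\exists s'\ge s:\ \pm(\hat\theta_{k,s'}^{1/2}-\theta_k^{1/2})\ge x\big)\le e^{-sx^2}.
\end{equation}

Let $\gamma:=\sqrt{d/N}$. For a best arm $*$, let $\xi:=\sup_{s\ge1}\big(\sqrt b-\hat\theta_{*,s}^{1/2}-\beta(s)\big)_+$. The function $\beta$ is nonincreasing. Applying~\eqref{eq:sub} on each range $2^i\le s<2^{i+1}$, and then~\eqref{eq:dyadic}, we get
\[
\Pb(\xi>x)\le\sum_{i\ge0}e^{-2^i(x^2+\beta(2^{i+1})^2)}\le\sum_{i\ge0}\frac{d\,2^{i+1}}Ne^{-2^ix^2}\le\frac{4\gamma^2}{x^2}.
\]
Thus $\E\xi\le\int_0^\infty\min(1,4\gamma^2/x^2)\,dx=4\gamma$.

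If arm $k$ is chosen after $s\ge1$ plays, its index is at least $\sqrt b-\xi$, so
\[
\sqrt b-\sqrt{\theta_k}\le\xi+\gamma+\beta(s)+\big(\hat\theta_{k,s}^{1/2}-\theta_k^{1/2}-\gamma\big)_+.
\]
Each pair $(k,s)$ occurs at most once. For each $k$,
\[
\sum_{s\ge1}\beta(s)\le\int_0^{N/d}\beta(s)\,ds=\frac{2\sqrt\pi}\gamma,\qquad
\sum_{s\ge1}\E\big(\hat\theta_{k,s}^{1/2}-\theta_k^{1/2}-\gamma\big)_+\le\int_\gamma^\infty\sum_{s\ge1}e^{-sx^2}dx\le\frac1\gamma.
\]
The first plays of the arms contribute at most $\min(d,N)\le\sqrt{dN}$. The expected sum of $\sqrt b-\sqrt{\theta_k}$ over all plays is therefore at most $(7+2\sqrt\pi)\sqrt{dN}\le11\sqrt{dN}$. Finally, $b-\theta_k\le2\sqrt b\,(\sqrt b-\sqrt{\theta_k})$.
\end{IEEEproof}

Given a number $\hat S>0$ and an integer $r$, the \emph{screened policy} first plays each arm $r$ times. It keeps the arms for which $\hat\theta_{k,r}^{1/2}$ is within $2\sqrt{\hat S/K}$ of the largest such value. It then runs the index policy afresh on the arms kept.

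\begin{cor}[Regret of the screened policy]\label{cor:screen}
If $d\le K$, $Kr\le N$, $\hat S\le S$ and $\sum_k\theta_k\le S$, then the screened policy has expected regret at most
\[
Krb+2KNb\,e^{-r\hat S/K}+130\sqrt{NS}.
\]
\end{cor}

\begin{IEEEproof}
Let $x:=\sqrt{\hat S/K}$. By~\eqref{eq:sub}, with probability at least $1-2Ke^{-rx^2}$ we have $|\hat\theta_{k,r}^{1/2}-\theta_k^{1/2}|\le x$ for all $k$. On this event a best arm is kept. Each of the $d'$ arms kept satisfies $\sqrt b\le\sqrt{\theta_k}+4x$, and hence $b\le2\theta_k+32x^2$. Summing over these arms gives $d'b\le34S$. Now apply Theorem~\ref{thm:index}.
\end{IEEEproof}

\section{Regret Analysis}

Let $\rho_h$ be a nondecreasing bound on the regret of $\mathsf P$ over $N_h$ rounds. It must hold on every nonempty subset of the arms, also when some of the means $\mu_k$ are replaced by $0$. Define
\[
B_h:=Kr_hm+\rho_h+N_hm\Big(1+\frac{r_h}{N_h}\Big)^{-\Lambda},\qquad
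\Phi(r):=\sum_{l=1}^J\phi_r(\mu_{(l)}),\qquad
\phi_r(x):=x\,e^{-\max\{rx,\lfloor r/K\rfloor S\}}.
\]
The function $\Phi$ is nonincreasing, and $\Phi(r)\ge me^{-rS}$. Let $R_h$ be the sum of $D(X_t)$ over epoch $h$, and let $\mathcal F_h$ be the history before that epoch. We always have $R_h\lesssim N_hm$.

\begin{lemma}[Regret of one epoch]\label{lem:epoch}
For $h\ge2$, on the event $G_{h-2}$,
\[
\E[R_h\mid\mathcal F_{h-2}]\lesssim B_h+N_h\Phi(r_{h-1}).
\]
\end{lemma}

\begin{IEEEproof}
All expectations are conditional on $\mathcal F_{h-2}$, and all players are ready. For a given turn, let $H\supseteq H'$ be the set of arms held by the followers. In Step~3 the leader faces an ordinary bandit with means $\mu'_k:=\mu_k\one\{k\notin H\}$. Its best mean is $b:=\max_{k\notin H}\mu_k\ge\mu_{(J)}$. Attach to the turn the two quantities
\[
\delta:=b-\mu'_g\ge0,\qquad u:=\sum_{\text{followers }j}\mu_{a_j}\one\{\text{the report of $j$ is lost}\}.
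\]

\emph{Bounds on $\delta$ and $u$.} Since $g$ is the arm of a uniformly random round, every turn of epochs $h-2$, $h-1$ and $h$ satisfies
\begin{equation}\label{eq:delta}
\E\delta\le4\rho_h/N_h.
\end{equation}
The function $\phi_r$ is the minimum of two $1$-Lipschitz functions on $[0,1]$. Hence $\phi_r(\mu_a)\le\Phi(r)+(\mu_{(J)}-\mu_a)_+$ for every arm $a$. For a held arm, the last term is at most the $\delta$ of the turn in which the arm was chosen. By~\eqref{eq:loss} and~\eqref{eq:delta}, every turn of epochs $h-1$ and $h$ therefore satisfies
\begin{equation}\label{eq:u}
\E u\le J\big(\Phi(r_{h-1})+4\rho_h/N_h\big).
\end{equation}

\emph{Quality of the held arms.} Fix a turn of epoch $h$, and let $a\in[K]^J$ list the held arms after its Step~3. Let $\mathcal W$ consist of this turn and the preceding $J-1$ turns, so that each player leads once in $\mathcal W$. We claim that
\begin{equation}\label{eq:deficit}
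D(a)\le\sum_{\mathcal W}(\delta+u).
\end{equation}
For $x\ge0$, let $M_x$ be the number of arms with mean above $x$, and let $c_x$ be the number of those that appear in $a$. Then
\[
D(a)=\int_0^\infty\big(\min(J,M_x)-c_x\big)\,dx+\sum_{k\text{ repeated in }a}\mu_k.
\]
Call a turn \emph{$x$-bad} if $\mu'_g\le x<b$. The set of $x$ for which a turn is $x$-bad has length $\delta$. We show that the integrand is at most the number of $x$-bad turns in $\mathcal W$. There are two cases.
\begin{itemize}
\item All turns of $\mathcal W$ have $b>x$. In each turn that is not $x$-bad, the leader takes an arm of mean above $x$ that nobody else holds, and keeps it to the end of $\mathcal W$. These arms are distinct, so $c_x$ is at least $J$ minus the number of $x$-bad turns.
\item Some turn of $\mathcal W$ has $b\le x$. After the last such turn, all $M_x$ arms of mean above $x$ are held. A later turn lowers the number of such held arms only if it is $x$-bad, and then by at most one.
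\end{itemize}
So the integral is at most $\sum_{\mathcal W}\delta$. If arm $k$ is repeated in $a$, the last player to choose it did so while $k\in H\setminus H'$, and so $\mu_k\le u$ in that turn. Different repeated arms give different turns. This proves~\eqref{eq:deficit}.

\emph{Cost of the turn.} The short blocks cost at most $4JKr_hV$. Step~4 costs $N_hD(a)$. Step~3 has expected cost $N_h\E D(a)$, because $a$ is the joint action at a uniformly random round of that step. For Step~7 there are three cases.
\begin{itemize}
\item The leader is not confident. Then each round costs $D(a)$.
\item The leader commits. If the report of $j$ was received, the joint action in the block of $j$ is a permutation of $a$. Otherwise, up to a permutation, $a_j$ is replaced by an arm $k\notin H'\cup\{g\}$. This loses at most $\mu_{a_j}$, plus $\mu_k$ if another follower holds $k$. The report of such a follower was also lost. In both situations a round costs at most $D(a)+u$.
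\item The leader is confident but does not commit. Then each round costs at most $V$. Either an offer was lost or a unanimous vote failed, which has probability at most $Je^{-r_h\mu_g}$ given the history up to Step~4. By~\eqref{eq:conf} with $\lambda=r_h/N_h$, this case has probability at most $J(1+r_h/N_h)^{-\Lambda}$.
\end{itemize}
Combining these costs with \eqref{eq:delta}--\eqref{eq:deficit} and summing over the $J$ turns proves the lemma.
\end{IEEEproof}

Let $A_h$ be the event that no leader commits before epoch $h$, and suppose that the deadline is no later than the end of epoch $\bar h$. Epoch $h$ contributes to the regret before $\tau$ only on $A_h\subseteq A_{h-2}$. For $h\le3$ we use $R_h\lesssim N_0m$. For $h\ge4$ we use Lemma~\ref{lem:epoch} on $G_{h-2}$, while Lemma~\ref{lem:labels} gives $N_hm\,\Pb(G_{h-2}^c)\le2JN_h\Phi(r_{h-4})$. Hence
\begin{equation}\label{eq:master}
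\E\sum_{t\le\tau}D(X_t)\lesssim N_0m+\sum_{h=4}^{\bar h}\Big(\Pb(A_{h-2})B_h+N_h\Phi(r_{h-4})\Big).
\end{equation}

For an integer $q\ge1$, the \emph{$q$-schedule} uses $r_h=2^h$, $N_h=Kq2^h$, a threshold $\Lambda\ge3Kq^2$, and the index policy. By Theorem~\ref{thm:index} we may take $\rho_h=22\sqrt{KN_hm}$. Also $(1+r_h/N_h)^{-\Lambda}\le2^{-3q}\le1/q$, and \eqref{eq:dyadic} gives $\sum_{h\ge4}N_h\Phi(r_{h-4})\le32JKq$. So~\eqref{eq:master} becomes
\begin{equation}\label{eq:q}
\E\sum_{t\le\tau}D(X_t)\lesssim Kq+\sum_{h=4}^{\bar h}\Pb(A_{h-2})\Big(\frac{N_hm}q+\sqrt{KN_hm}\Big).
\end{equation}

\begin{theorem}[Synchronization without prior knowledge]\label{thm:main}
Use the $q$-schedule with $q=\lceil\sqrt{1+L/K}\,\rceil$, $\Lambda=3Kq^2$ and $n=T$. Then, for every $\mu$,
\[
\Rin(\mu,T)\lesssim K+\sqrt{K\log T}.
\]
Moreover, $\Pb(F,\ \tau<T)\le J/T$ and $\E\tau\lesssim(K+\log T)/\mu_{(1)}$.
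\end{theorem}

\begin{IEEEproof}
We have $K+L\le Kq^2\le4(K+L)$, so $2^{-\Lambda}\le8^{-L}\le T^{-2}$. Theorem~\ref{thm:error} gives the error bound, and the penalty term of~\eqref{eq:def} is at most $J^2$.

Let $h_0$ be the first $h\ge4$ with $N_hm\ge CJ^2Kq^2$, where $C$ is a large universal constant. Then $N_{h_0}m\lesssim Kq^2$. Fix $h\ge h_0$ and condition on $\mathcal F_h$, on the event $G_h$. We show that some leader commits in epoch $h$ with probability at least $3/4$. We use the notation of the proof of Lemma~\ref{lem:epoch}.

Let $k^*$ be a best arm. Some report of $k^*$ is lost in this epoch with probability at most $J^2e^{-r_hm}$. By Markov's inequality, some turn has $\delta>m/2$ with probability at most $44J\sqrt{K/(N_hm)}$. Suppose that neither happens. If $k^*\in H$ held in every turn, then $k^*\in H'$ would too, and no leader would choose $k^*$ in this epoch. No follower could then hold $k^*$ in the last turn, a contradiction. So some turn has $b=m$, and hence $\mu'_g\ge m/2$.

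Consider the first turn of the epoch with $\mu'_g\ge m/2$, and condition on the history up to its Step~3. The leader's count in Step~4 is binomial with mean at least $N_hm/2\ge2\Lambda$. By Chebyshev's inequality, the leader fails to be confident with probability at most $8/(N_hm)$. An offer or the vote then fails with probability at most $Je^{-r_hm/2}$. Both $r_hm$ and $N_hm/K$ are at least $CJ^2$, so the four failure probabilities sum to at most $1/4$ when $C$ is large enough.

It follows that $\Pb(A_{h+1})\le\Pb(A_h)/4+\Pb(G_h^c)$ for $h\ge h_0$. With $w_h:=N_hm\,\Pb(A_h)$, Lemma~\ref{lem:labels} gives
\[
w_{h+1}\le w_h/2+16JKq\;r_{h-2}m\,e^{-r_{h-2}m}.
\]
By~\eqref{eq:dyadic}, $\sum_{h\ge h_0}w_h\le2w_{h_0}+64JKq$. Also $\sum_{h\le h_0}w_h\le2N_{h_0}m$. Therefore $\sum_hw_h\lesssim Kq^2$. Since epoch $h$ has length $\lesssim N_h$, this proves the bound on $\E\tau$.

In~\eqref{eq:q}, the terms with $h\le h_0$ are bounded by geometric series with sum $\lesssim Kq$. For $h>h_0$ we have $\sqrt{KN_hm}\le N_hm/q$, so the term of index $h$ is at most $8w_{h-2}/q$. These terms also sum to $\lesssim Kq$. Finally, $Kq\le2(K+\sqrt{KL})$.
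\end{IEEEproof}

Even if every round of the phase were charged the full amount $V$, as in~\cite[Thm.~5]{zmcy}, this scheme would cost only $V\E\tau+J^2\lesssim K+\log T$. We now turn to the fixed-length model.

\begin{theorem}[Fixed-length synchronization]\label{thm:fixed}
There are fixed-length schemes with the following guarantees for every $\mu$.
\begin{enumerate}
\item[(a)] If $\mu_{(1)}$ is known, then $\Rin(\mu,T)\lesssim K\sqrt{\log T}$.
\item[(b)] If $E^{\mathrm{CP}}(\mu)$ or the empirical distribution of $\mu$ is known, then
\[
\Rin(\mu,T)\lesssim\sqrt{K\log T}+K^2\log^2(K\log T).
\]
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
In case (a), put $\hat S:=m$. In case (b), put $\hat S:=\sum_k(1-\sqrt{1-\mu_k})$, which lies in $[S/2,S]$. In both cases the players know $\hat S$, and $\hat S\le S$. Take $\Lambda=\infty$, and let $\bar h$ be the first epoch with $N_{\bar h}\hat S\ge KL$. Let $n$ be the end of that epoch, or $T$ if this comes first. If $n=T$, there is no penalty. Otherwise $\Pb(F)\le J/T$ by Lemma~\ref{lem:labels}, and the penalty is at most $J^2$.

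(a) Use the $q$-schedule with $q=\lceil\sqrt L\,\rceil$. Then $N_{\bar h}m\le2KL$. By~\eqref{eq:q}, the regret is $\lesssim Kq+KL/q+K\sqrt L\lesssim K\sqrt L$.

(b) Let $\ell:=2\log(KL)\ge1$. Use $r_h=r:=K\lceil\ell/\hat S\rceil$, $N_h=2^hKr$, and the screened policy with parameters $(\hat S,r)$. Since $m\le\min(1,2\hat S)$, we have $N_0m=Krm\lesssim K^2\ell$. Since $N_0\hat S\ge K$, we have $\bar h\lesssim\ell$.

If $\bar h<4$, the sum in~\eqref{eq:master} is empty. Otherwise $N_{\bar h}m\le N_{\bar h}S\le4KL$. Moreover, $e^{-r\hat S/K}\le(KL)^{-2}$ and $\Phi(r)\le Jm(KL)^{-2}$. By Corollary~\ref{cor:screen}, the term of index $h$ in~\eqref{eq:master} is then $\lesssim K^2\ell+\sqrt{N_hS}$. These terms sum to $\lesssim K^2\ell^2+\sqrt{KL}$.
\end{IEEEproof}

The bound~\eqref{eq:old} concerns a fixed $\mu$, and in that regime one can do better still. We use the main theorem of~\cite{hct} in the following form. If $J<K$ and $\mu_{(J)}>\mu_{(J+1)}$, then the algorithm of~\cite{hct}, run by all players with horizon $N$ and no knowledge of $\mu$, has expected regret $O_\mu(\log N)$.

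\begin{theorem}[Regret on a fixed instance]\label{thm:inst}
Let $J<K$. There is a fixed-length scheme, knowing only $\mu_{(1)}$, such that $\Rin(\mu,T)=O_\mu(\log\log T)$ as $T\to\infty$ whenever $\mu_{(J)}>\mu_{(J+1)}$.
\end{theorem}

\begin{IEEEproof}
Let $r:=\lceil(J/m)\log L\rceil$ and $N:=K\lceil JL/m\rceil$. The players run $r$ sweeps of Chairs, and then one roll call of $r$ sweeps for each label. For $N$ further rounds, the ready players run the algorithm of~\cite{hct} and the others play Chairs. All then stop and output their labels. For large $T$, this ends before time $T$.

As in Lemma~\ref{lem:labels}, labels are distinct, and nobody is ready while a label is free. The same computation gives $\Pb(F)\le Je^{-NS/(JK)}\le J/T$. It also shows that some player is not ready after the roll calls with probability at most $Je^{-rS/J}+Je^{-rS}\le2J/L$. Hence
\[
\Rin\le(J+1)KrV+O_\mu(\log N)+(2J/L)NV+J^2=O_\mu(\log L).
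\]
\end{IEEEproof}

\section{Lower Bounds}

We now consider an arbitrary scheme. We let a player that has stopped play arm $1$ forever, which does not affect~\eqref{eq:def}.

Fix the prior information and a time $t\le T$. Given the seeds, an array of rewards $y\in\{0,1\}^{J\times t}$ determines all actions and stops up to time $t$, and those of player $j$ depend on row $j$ only. Call $y$ \emph{silent} if nobody stops by time $t$. Call it \emph{good} if all players stop together by time $t$ with distinct identifiers, and \emph{bad} in all other cases. The realized array $Y$ is bad exactly on $F\cap\{\tau\le t\}$.

On the zero array the decisions of the players are i.i.d. Given that all stop at a particular time, their identifiers are thus distinct with probability at most $J!/J^J\le1/2$. So, over the seeds,
\begin{equation}\label{eq:zero}
\Pb(0\text{ is good})\le\Pb(0\text{ is bad}).
\end{equation}

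The next lemma adapts the chain argument for the coordinated attack problem (see~\cite{vl}).

\begin{lemma}[Stopping early does not help]\label{lem:chain}
Let $m\le3/4$, $T\ge e^{6J}$ and $t_0:=\lfloor L/(6J)\rfloor$. Every scheme satisfies
\[
\Rin(\mu,T)\ge\E\sum_{t\le t_0}D(X_t).
\]
\end{lemma}

\begin{IEEEproof}
Take arrays of length $t_0$, and order their $Q:=Jt_0$ entries by round and then by player. For $0\le s\le Q$, let $Y^s$ agree with $Y$ on the first $s$ entries and be zero afterwards. Given the seeds and the first $s$ entries, we have $Y=Y^s$ with probability at least $4^{-Q}$. Hence
\[
\Pb(Y^s\text{ is bad})\le4^Q\,\Pb(Y\text{ is bad}).
\]
The arrays $Y^s$ and $Y^{s+1}$ differ in at most one row. Since $J\ge2$, it is impossible for one to be silent and the other good. Thus, if $Y=Y^Q$ is not silent, then either some $Y^s$ is bad or $Y^0=0$ is good. With~\eqref{eq:zero}, this gives
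\[
\Pb(\tau\le t_0)\le(Q+2)4^Q\,\Pb(F,\ \tau\le t_0)\le\sqrt T\,\Pb(F,\ \tau\le t_0),
\]
because $(Q+2)4^Q\le16^Q\le16^{L/6}\le\sqrt T$. Since $L\le\sqrt T$, we have $t_0\sqrt T\le T-t_0$. The expected regret of the rounds $\tau<t\le t_0$ is therefore at most
\[
Vt_0\,\Pb(\tau\le t_0)\le V(T-t_0)\,\Pb(F,\ \tau\le t_0),
\]
which is at most the penalty term of~\eqref{eq:def}.
\end{IEEEproof}

We also need the classical bandit lower bound of~\cite{acfs}, in a form suited to $J$ players.

\begin{lemma}[Cost of learning]\label{lem:learn}
Let $J<K$ and $1\le t\le T$. For every scheme whose prior information is a function of the empirical distribution of $\mu$, there is a $\mu$ with $\mu_{(1)}=3/4$ and
\[
\E\sum_{s\le t}D(X_s)\gtrsim\min\{t,\sqrt{Kt}\}.
\]
\end{lemma}

\begin{IEEEproof}
Let $d:=K-J+1\ge\max(2,K/J)$ and $\Delta:=\min\{1/4,\sqrt{d/(32Jt)}\}$. Let $\mu^0$ equal $1/2$ on $[d]$ and $3/4$ on the other $J-1$ arms. For $k\in[d]$, obtain $\mu^k$ from $\mu^0$ by adding $\Delta$ to the mean of arm $k$. The scheme receives the same prior information on $\mu^1,\dots,\mu^d$. For $0\le k\le d$, let $\Pb_k$ be the law of the first $t$ rounds when it is run with this information on the means $\mu^k$.

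Let $W_k$ count the rounds in which the set of arms played is $\{k,d+1,\dots,K\}$. Let $n_k$ count the rounds in which exactly one player plays $k$. Then $\sum_kW_k\le t$ and $\sum_kn_k\le Jt$. The relative entropy of $\Pb_0$ with respect to $\Pb_k$ is $\E_0[n_k]\kl(\frac12,\frac12+\Delta)\le4\Delta^2\E_0[n_k]$. The inequalities of Pinsker and Jensen give
\[
\frac1d\sum_{k=1}^d\E_kW_k\le\frac td+t\sqrt{\frac{2\Delta^2Jt}d}\le\frac{3t}4.
\]
Under $\mu^k$, each round not counted by $W_k$ costs at least $\Delta$. So some $\mu^k$ has regret at least $\Delta t/4$.
\end{IEEEproof}

\begin{theorem}[Minimax lower bounds]\label{thm:lower}
Let $2\le J<K$ and $T\ge\max\{K^2,e^{6J}\}$.
\begin{enumerate}
\item[(a)] Every scheme of fixed or variable length, even one that knows the empirical distribution of $\mu$, satisfies
\[
\sup_\mu\Rin(\mu,T)\gtrsim K+\sqrt{K\log T}.
\]
\item[(b)] Every fixed-length scheme that knows only $\mu_{(1)}$ satisfies
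\[
\sup_\mu\Rin(\mu,T)\gtrsim K\sqrt{\log T}.
\]
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Let $\nu^k$ be the instance with mean $3/4$ on arm $k$ and $0$ elsewhere. In both parts, the prior information is the same for $\nu^1,\dots,\nu^K$.

(a) If $K\le L$, Lemma~\ref{lem:chain} and Lemma~\ref{lem:learn} with $t=t_0$ give regret $\gtrsim\sqrt{KL}\ge K$.

If $K>L$, take $t:=\lfloor K/(2J)\rfloor\ge1$. By~\eqref{eq:zero}, with probability at least $1/2$ the seeds are such that the zero array is not good. Fix such seeds. At least half of the arms $k$ are never played along the zero array, and for these we have $Y=0$ surely under $\nu^k$. The quantity inside the expectation in~\eqref{eq:def} is then at least $3t/4$ if the zero array is silent, and equal to $3T/4$ if it is bad. Averaging over $k$ gives regret at least $3t/16\gtrsim K\ge\sqrt{KL}$.

(b) Let $n$ be the length used when $\mu_{(1)}=3/4$. Let $t:=\lfloor KL/(6J)\rfloor$, so that $K\le t\le T/2$. If $n\ge t$, Lemma~\ref{lem:learn} gives regret $\gtrsim\sqrt{Kt}\gtrsim K\sqrt L$.

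Suppose that $n<t$. The zero array of length $n$ is never silent, so by~\eqref{eq:zero} it is bad with probability at least $1/2$. Fix seeds for which it is bad, and let $n_k$ be the number of plays of arm $k$ along it. Under $\nu^k$, we have $Y=0$ with conditional probability at least $4^{-n_k}$. Since $\sum_kn_k=Jn$, convexity gives
\[
\frac1K\sum_k4^{-n_k}\ge4^{-Jn/K}\ge4^{-L/6}\ge T^{-1/4}.
\]
Hence some $\nu^k$ has $\Pb(F)\ge T^{-1/4}/2$. Its penalty is at least $\frac3{16}T^{3/4}\ge\frac3{16}K\sqrt L$.
\end{IEEEproof}

The instances $\nu^k$ and the all-zero event come from the withdrawn argument of~\cite{zmcy}. In part~(b) they bound the \emph{length} of the phase from below. The regret of a phase of that length is then incurred on other instances with the same best mean.

Finally, a change of measure in the manner of~\cite{lr} shows that the order in Theorem~\ref{thm:inst} cannot be improved.

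\begin{theorem}[Lower bound on a fixed instance]\label{thm:instlow}
Let $J<K$, and let $\Theta$ be the set of instances with distinct means in $(0,3/4]$. Suppose that a scheme knows only $\mu_{(1)}$ and satisfies $\Rin(\mu,T)\le(\log T)^{o(1)}$ for each $\mu\in\Theta$. Then, for each $\mu\in\Theta$,
\[
\liminf_{T\to\infty}\frac{\Rin(\mu,T)}{\log\log T}>0.
\]
\end{theorem}

\begin{IEEEproof}
Let $k$ be the arm of rank $J+1$. Obtain $\mu'\in\Theta$ by raising its mean into $(\mu_{(J)},\mu_{(J-1)})$, which leaves the best mean unchanged. Let $W$ count the rounds up to $t_0$ in which $k$ is played. Each such round costs at least a positive constant under $\mu$, and each other round does so under $\mu'$. By Lemma~\ref{lem:chain},
\[
\E_\mu W\le c\,\Rin(\mu,T),\qquad\E_{\mu'}[t_0-W]\le c\,\Rin(\mu',T),
\]
with $c$ independent of $T$. The Bretagnolle--Huber inequality and Markov's inequality give
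\[
\tfrac12\exp\big(-\E_\mu[W]\kl(\mu_k,\mu'_k)\big)\le\Pb_\mu(W\ge t_0/2)+\Pb_{\mu'}(W<t_0/2)\le L^{-1+o(1)}.
\]
Hence $\E_\mu W\ge(1-o(1))\log L/\kl(\mu_k,\mu'_k)$.
\end{IEEEproof}

\section{Conclusion}

For any fixed number of players $2\le J<K$, the minimax synchronization regret has order $K\sqrt{\log T}$ for fixed-length schemes that know the best mean. It has order $K+\sqrt{K\log T}$ when the length may depend on the data. In the latter case no prior knowledge is needed, and knowing the empirical distribution of the means does not change the order. These results concern the initialization phase alone, not the exploration that follows it. We have not optimized the constants, and our upper and lower bounds differ by a factor polynomial in $J$. The sharp dependence on $J$, and the case where $J$ is unknown, are not treated here.

\begin{thebibliography}{99}

\bibitem{survey} E.~Boursier and V.~Perchet, ``A survey on multi-player bandits,'' \emph{J. Mach. Learn. Res.}, vol.~25, no.~137, pp.~1--45, 2024.

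\bibitem{mc} J.~Rosenski, O.~Shamir, and L.~Szlak, ``Multi-player bandits: a musical chairs approach,'' in \emph{Proc. ICML}, 2016.

\bibitem{lm} G.~Lugosi and A.~Mehrabian, ``Multiplayer bandits without observing collision information,'' arXiv:1808.08416, 2018.

\bibitem{sic} E.~Boursier and V.~Perchet, ``SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits,'' in \emph{Proc. NeurIPS}, 2019.

\bibitem{ecsic} C.~Shi, W.~Xiong, C.~Shen, and J.~Yang, ``Decentralized multi-player multi-armed bandits with no collision information,'' in \emph{Proc. AISTATS}, 2020.

\bibitem{hct} W.~Huang, R.~Combes, and C.~Trinh, ``Towards optimal algorithms for multi-player bandits without collision sensing information,'' in \emph{Proc. COLT}, 2022.

\bibitem{zmcy} R.~Zhang, H.~Miyamoto, R.~Combes, and S.~Yang, ``An efficient synchronization scheme for distributed bandits,'' arXiv:2611.09806, 2026.

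\bibitem{zcy} R.~Zhang, R.~Combes, and S.~Yang, ``Symmetry breaking over multiway channels,'' arXiv:2611.09466, 2026.

\bibitem{gan} C.~Gan, ``Square-root regret for adversarial multiplayer bandits without collision information or shared randomness,'' arXiv:2610.05688, 2026.

\bibitem{joshi} H.~Joshi \emph{et al.}, ``Distributed algorithm for dynamic spectrum access in infrastructure-less cognitive radio network,'' in \emph{Proc. IEEE WCNC}, 2018.

\bibitem{blps} S.~Bubeck, Y.~Li, Y.~Peres, and M.~Sellke, ``Non-stochastic multi-player multi-armed bandits: Optimal rate with collision information, sublinear without,'' in \emph{Proc. COLT}, 2020.

\bibitem{wang} P.-A.~Wang, A.~Proutiere, K.~Ariu, Y.~Jedra, and A.~Russo, ``Optimal algorithms for multiplayer multi-armed bandits,'' in \emph{Proc. AISTATS}, 2020.

\bibitem{moss} J.-Y.~Audibert and S.~Bubeck, ``Minimax policies for adversarial and stochastic bandits,'' in \emph{Proc. COLT}, 2009.

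\bibitem{mg} P.~M\'enard and A.~Garivier, ``A minimax and asymptotically optimal algorithm for stochastic bandits,'' arXiv:1702.07211, 2017.

\bibitem{qjz} H.~Qin, K.-S.~Jun, and C.~Zhang, ``Kullback--Leibler Maillard sampling for multi-armed bandits with bounded rewards,'' arXiv:2304.14989, 2023.

\bibitem{vl} G.~Varghese and N.~A.~Lynch, ``A tradeoff between safety and liveness for randomized coordinated attack protocols,'' in \emph{Proc. PODC}, 1992.

\bibitem{acfs} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E.~Schapire, ``The nonstochastic multiarmed bandit problem,'' \emph{SIAM J. Comput.}, vol.~32, no.~1, pp.~48--77, 2002.

\bibitem{lr} T.~L.~Lai and H.~Robbins, ``Asymptotically efficient adaptive allocation rules,'' \emph{Adv. Appl. Math.}, vol.~6, no.~1, pp.~4--22, 1985.

\end{thebibliography}
\end{document}
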